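# Minimax Rates of Latent Topic Models in Corpus Size, Document Length and Vocabulary Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate, in Wasserstein distance, for estimating the $K$ topics of Latent Dirichlet Allocation with a known symmetric Dirichlet$(\alpha)$ prior. For every $\alpha>0$, the rate is sharp up to constants simultaneously in the number of documents $n$, their length $m$ and the vocabulary size $V$. Topics may be repeated, linearly dependent or have zero entries. The rate goes through explicit phase transitions in $\alpha$. This extends and corrects the main theorem of Wang (2019): $K$ words per document are necessary and sufficient, and for fixed $m$ and $V$ the worst-case rate is $n^{-1/(2K)}$.

## 1 Introduction

Latent Dirichlet Allocation (LDA; Blei et al., 2003) describes a corpus by $K\ge2$ unknown topics $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$, each a probability vector on $V\ge2$ words. A document of length $m$ is generated by

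$$h\sim\nu_0,\qquad x_1,\dots,x_m\mid h\ \overset{\text{i.i.d.}}{\sim}\ h_1\theta_1+\dots+h_K\theta_K,\tag{1}$$

where $\nu_0$ is a known exchangeable law on the simplex $\Delta^{K-1}$. Write $p_{\boldsymbol\theta}$ for the law of a document. We observe $n$ independent documents and measure error by

$$d_{\mathsf W}(\boldsymbol\theta,\boldsymbol\theta')=\min_{\pi}\sum_{k=1}^K\|\theta_k-\theta'_{\pi(k)}\|_1,\tag{2}$$

where $\pi$ ranges over permutations.

Wang (2019) studied this problem without separability or linear independence, keeping $m$ and $V$ fixed. His main theorem states that two words per document determine $\boldsymbol\theta$ up to finitely many alternatives, and that the local minimax rate is always $n^{-1/2}$ or $n^{-1/4}$. He left open the dependence on $V$, the benefit of longer documents, and the rate for distinct but linearly dependent topics.

We answer these three questions for $\nu_0=\mathrm{Dir}(\alpha,\dots,\alpha)$. For example, suppose $m\ge K$ and $\alpha>2(K-1)$. With no assumption on the topics, the minimax risk has order

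$$\min\Big\{1,\ \sqrt{\frac V{nm}}+\Big(\frac V{nm^2}\Big)^{1/4}+\frac{n^{-1/(2K)}}{\sqrt m}+n^{-1/(2K-2)}\Big\}.\tag{3}$$

Theorem 1 gives the rate for every $\alpha$ and for every bound on the number of topics that may collide. There are no logarithmic gaps. The earlier theorem also needs a correction when $K\ge3$, which we give in Lemma 1 and Theorem 2.

The proof reduces the model to a two-word vocabulary, where the topics are the roots of a polynomial. We estimate a power of this polynomial at complex points whose distances from the real line range from $m^{-1/2}$ to $1$. The main work is to find how much information each scale carries, and to show that the hardest configurations have only two scales.

### 1.1 Related work

Linearly independent topics can be learned at rate $n^{-1/2}$ by spectral methods (Anandkumar et al., 2012). With anchor words and regularity conditions, the rate for fixed $K$ is $\sqrt{V/(nm)}$ up to logarithms (Bing et al., 2020; Ke and Wang, 2024). X. Nguyen (2015) treats growing $m$, but estimates the convex hull of the topics, which does not record interior or repeated topics.

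Two recent papers are closest to ours. Do et al. (2025) relate LDA to mixtures of product distributions. They prove identifiability from $2K-1$ words when the total concentration is known, and obtain posterior contraction rates, also for over-fitted models. V. Nguyen and Ho (2026) allow the whole Dirichlet parameter to be unknown. For distinct topics, fixed $V$ and $m\ge2K$, they obtain rates of order $n^{-1/2}$, up to logarithms, with explicit dependence on $m$ and on negative powers of the topic separation. These papers assume less about the prior than we do. Their bounds do not determine the minimax rate in model (1) when topics may collide or $V$ grows.

Several ideas come from the mixture literature.

- Heinrich and Kahn (2018) showed that pointwise and locally uniform rates differ in finite mixtures.
- Hundrieser et al. (2025) derive cluster-dependent rates for deconvolving uniform atomic measures from the stability of polynomial roots. Lemma 2 and Theorem 2 use the same mechanism.
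- Estimating a subspace and then one-dimensional projections follows Rabani et al. (2014) and Doss et al. (2023). The latter found the analogous term $(d/n)^{1/4}$ for Gaussian mixtures in dimension $d$.

We also use the Markov–Krein identity (Cifarelli and Regazzini, 1990), whose moment form underlies both of the closest papers. That singular densities permit rates faster than $n^{-1/2}$ is classical (Ibragimov and Has'minskii, 1981).

### 1.2 Limitations and future directions

We treat $K$ and $\alpha$ as constants. The estimator in Theorem 1 is told the parameter class, and we make no claim about its running time. We do not know whether maximum likelihood attains the same rate when $m$ and $V$ grow. For priors other than the Dirichlet, we treat only fixed $m$ and $V$. The threshold $m\ge K$ concerns the worst case, and special configurations can need fewer words.

### 1.3 Additional notations

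Put $A=K\alpha$, $\sigma=m^{-1/2}$ and $\kappa=\min(\alpha,1)$. For $a,b\in\mathbb R^K$, let

$$Q_a(z)=\prod_k(z-a_k),\qquad d_\infty(a,b)=\min_\pi\max_k|a_k-b_{\pi(k)}|.$$

The norm $\|D\|$ of a polynomial is its largest absolute coefficient. Total variation and Hellinger distance are $d_{\mathsf{TV}}$ and $d_{\mathsf H}$. Distances to a subspace are in $\ell_1$, and $\operatorname{dist}(\boldsymbol\theta,S)=\max_k\operatorname{dist}(\theta_k,S)$. Complex powers use the principal branch. Estimators may be randomized.

## 2 Main results

### 2.1 Assumptions and identifiability

For $j\le K$, the symmetric polynomial $\mathbb E\langle h,a\rangle^j$ is uniquely of the form $\lambda_j\sum_ka_k^j$ plus a polynomial in the lower power sums of $a$. We use two assumptions on the prior.

- **(B1)** $\nu_0$ is exchangeable and $\lambda_1,\dots,\lambda_K\ne0$.
- **(B2)** $\nu_0=\mathrm{Dir}(\alpha,\dots,\alpha)$ with $\alpha>0$.

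Wang's condition (A2) asks that $\lambda_2$ and $\lambda_3$ be positive, so (B1) continues it to order $K$. The single-topic prior satisfies (B1) with $\lambda_j=1/K$.

Under (B2), let $a\in[-1,1]^K$ and $Y=\langle h,a\rangle$. The Markov–Krein identity states that, for $\operatorname{Im}z>0$ and $|w|<1$,

$$\mathbb E(z-Y)^{-A}=\prod_k(z-a_k)^{-\alpha}=:F_a(z),\qquad \mathbb E(1-wY)^{-A}=\prod_k(1-wa_k)^{-\alpha}.\tag{4}$$

Expanding in $w$ gives $\lambda_j=\alpha(j-1)!/[A(A+1)\cdots(A+j-1)]$. Thus (B2) implies (B1).

**Lemma 1.**

(a) *Let $\nu_0$ be exchangeable and $m<K$. If the topics of $\boldsymbol\theta$ are distinct, collinear and have positive entries, then a continuum of parameters have the law $p_{\boldsymbol\theta}$.*

(b) *Under (B1) with $m\ge K$, the law $p_{\boldsymbol\theta}$ determines $\boldsymbol\theta$ up to permutation.*

**Example 1.** Let $K=3$, $m=V=2$ and $\theta_k(1)=\frac12+\frac14\cos(t+2\pi k/3)$. The first two power sums of these numbers do not depend on $t$, so neither does $p_{\boldsymbol\theta}$. This contradicts the finite identifiability asserted in Lemma 6 and Theorem 1 of Wang (2019, arXiv numbering). The step that fails is in Lemma 5 there, where the vanishing of an infimum over directions is used to discard a term in every direction.

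### 2.2 Order of degeneracy

We measure degeneracy by the number of topics that can collide.

**Definition 1.** A $K$-tuple is *$(q,\delta)$-spread* if each entry is at distance less than $\delta$ from at most $q$ entries, itself included. Let $\Theta(q,\delta)$ be the set of all $(q,\delta)$-spread $\boldsymbol\theta\in(\Delta^{V-1})^K$, with distances in $\ell_1$.

The class $\Theta(K,\delta)$ is the whole parameter space. The class $\Theta(1,\delta)$ consists of separated topics, which may be linearly dependent.

**Definition 2.** For $1\le r\le K$, put

$$\beta_r=(K-r)\alpha,\qquad \gamma_r=\begin{cases}\max(\beta_r,\,2\beta_r-1),&r\le K-2,\\ \beta_r,&r\ge K-1.\end{cases}\tag{5}$$

Call $r$ *marginal* if $r\le K-2$ and $\beta_r=1$. Let $n_r=n/\log(e(n\wedge m))$ for marginal $r$, and $n_r=n$ otherwise. The *collision rate of order $r$* is

$$\rho_r=\begin{cases}n^{-1/(2r)},&\gamma_r>2r,\\[2pt] \big[n\log(e(n\wedge m))\big]^{-1/(2r)},&\gamma_r=2r,\\[2pt] n_r^{-1/\gamma_r}+n_r^{-1/(2r)}\,m^{-1/2+\gamma_r/(4r)},&0<\gamma_r<2r,\\[2pt] n^{-1/(2K)}\,m^{-1/2},&r=K.\end{cases}\tag{6}$$

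Note that $\gamma_r-\gamma_{r+1}\ge\alpha$. For intuition, place $r$ topics at one point of a line and the rest far away. The far topics receive total weight below $s$ with probability about $s^{\beta_r}$, and such documents reveal the cluster at resolution $s$. If there are at least two far topics, they can lie on both sides of the cluster. Ordinary documents then land within $s$ of it with probability about $s$, which masks the signal. The squared signal divided by the background is $s^{\gamma_r}$.

### 2.3 Convergence rates

**Theorem 1.** *Assume (B2). Let $1\le q\le K$ and $0<\delta\le1/(4K)$, and put*

$$\eta_q=\sqrt{\frac V{nm}}+\mathbf 1\{q\ge2\}\Big(\frac V{nm^2}\Big)^{1/4}.$$

*For all $n\ge1$, $V\ge2$ and $m\ge K$,*

$$\inf_{\hat{\boldsymbol\theta}}\ \sup_{\boldsymbol\theta\in\Theta(q,\delta)}\mathbb E_{\boldsymbol\theta}\,d_{\mathsf W}(\hat{\boldsymbol\theta},\boldsymbol\theta)\ \asymp\ \min\Big\{1,\ \eta_q+\max_{r\le q}\rho_r\Big\}.\tag{7}$$

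*For $m<K$ the minimax risk has order $1$. The constants depend only on $K$, $\alpha$ and $\delta$.*

**Remark 1.** We list some consequences.

1. For $q=K$ and $\alpha>2(K-1)$, the rate is (3). For a sparse prior with $(K-1)\alpha<1$, the last term of (3) is replaced by
$$n^{-1/2}m^{-1/2+(K-1)\alpha/4}+n^{-1/((K-1)\alpha)}.$$
2. For $q=K$, fixed $V$ and the uniform prior $\alpha=1$, the risk falls from $n^{-1/(2K)}$ at $m=K$ to $n^{-1/(K-1)}$ as $m\to\infty$.
3. For fixed $V$, letting $m$ grow with $n$ improves on the rate $n^{-1/(2q)}$ if and only if $\gamma_q\le2q$.
4. For separated topics, the vocabulary enters only through $\sqrt{V/(nm)}$. No anchor words or rank conditions are needed.

For fixed $m$ and $V$, we can treat general priors and the maximum likelihood estimator $\hat{\boldsymbol\theta}^{\mathsf{ML}}$ over $(\Delta^{V-1})^K$.

**Theorem 2.** *Assume (B1), and fix $V$ and $m\ge K$. Let $\boldsymbol\theta$ have positive entries, and let $q$ be the largest multiplicity among its topics.*

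1. *(Pointwise rate.) The risk of $\hat{\boldsymbol\theta}^{\mathsf{ML}}$ at $\boldsymbol\theta$ is $O(n^{-1/2})$ if $q=1$, and $O(n^{-1/4})$ otherwise.*
2. *(Uniform rate.) Its risk is $O(n^{-1/(2q)})$ uniformly on a fixed neighborhood of $\boldsymbol\theta$.*
3. *(Local minimax rate.) The minimax risk over $\{\boldsymbol\theta':d_{\mathsf W}(\boldsymbol\theta,\boldsymbol\theta')\le n^{-1/(2q)}\}$ is $\Omega(n^{-1/(2q)})$.*

**Remark 2.** The rate $n^{-1/4}$ thus survives as a pointwise bound, but it is not the local minimax rate where three or more topics coincide.

## 3 Proofs

Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $K,\alpha,\delta$ unless stated otherwise.

In the *scalar model* with parameter $a\in[-1,1]^K$, a document consists of signs $B_1,\dots,B_m$ that are i.i.d. given $h$, with mean $Y=\langle h,a\rangle$. This is model (1) with $V=2$. We write $p_a$ for its law and $\bar B$ for the average sign. Given $f\in[-1,1]^V$, replace each word $x$ of a document by an independent sign with mean $f(x)$. This produces the scalar model with parameter $f\boldsymbol\theta:=(\langle f,\theta_k\rangle)_{k\le K}$.

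By (B1) and Newton's identities, the coefficients of $Q_a$ are polynomials in the first $K$ moments of $Y$. Hence

$$\|Q_a-Q_{a'}\|\lesssim\max_{j\le K}|\mathbb E_aY^j-\mathbb E_{a'}Y^j|.\tag{8}$$

These moments are observable when $m\ge K$, since $\mathbb E_aY^j=\mathbb E_a[B_1\cdots B_j]$.

For lower bounds we use *matched pairs*. Let $\mathbf u=(k/(2r))_{k\le r}$, add a small nonzero constant to $\prod_k(z-\mathbf u_k)$, and call the new roots $\mathbf u'$. They are real and close to $\mathbf u$, and only the last elementary symmetric function has changed. So all symmetric polynomials of degree less than $r$ agree at $\mathbf u$ and $\mathbf u'$, while $d_\infty(\mathbf u,\mathbf u')>0$. We fix one such pair for each $r\le K$.

**Lemma 2.** *If $0<\epsilon\le d_\infty(a,a')$, there are $k$ and $z\in\mathbb C$ with $|z-a_k|\le\epsilon$ and*

$$|Q_a(z)-Q_{a'}(z)|\gtrsim\prod_l\max(\epsilon,|a_l-a_k|).$$

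*Proof.* Let $\Omega$ be the union of the open discs of radius $\epsilon/(2K)$ about the $a_k$. Two points of the same component are less than $\epsilon$ apart. If $|Q_a-Q_{a'}|<|Q_a|$ on $\partial\Omega$, Rouché's theorem would give $d_\infty(a,a')<\epsilon$. So some $z\in\partial\Omega$ has $|Q_a(z)-Q_{a'}(z)|\ge|Q_a(z)|$. If $a_k$ is nearest to $z$, then $|z-a_l|\ge\max(\epsilon/(2K),|a_l-a_k|/2)$ for all $l$. ∎

**Lemma 3.** *Let $S\subset\mathbb R^V$ have dimension $d\ge1$. There is a set $\mathcal F(S)\subset[-1,1]^V$ of at most $2K^2d$ vectors with the following property. For any $2K^2$ vectors $v_i\in\mathbb R^V$, some $f\in\mathcal F(S)$ satisfies*

$$|\langle f,v_i\rangle|\ge c_0\|v_i\|_1-2\operatorname{dist}(v_i,S)\quad\text{for all }i.$$

*Here $c_0\in(0,1]$ depends only on $K$ and $d$.*

*Proof.* Auerbach's lemma and the Hahn–Banach theorem give $g_1,\dots,g_d\in[-1,1]^V$ with $\|v\|_1\le\sum_j|\langle g_j,v\rangle|$ on $S$. Take $f_t=d^{-1}\sum_jt^{j-1}g_j$ for $2K^2d$ equally spaced $t\in[0,1]$. For $v\in S$, Lagrange interpolation shows that among any $d$ of these values of $t$, one has $|\langle f_t,v\rangle|\ge c_0\|v\|_1$. Each $v\in S$ therefore excludes at most $d-1$ values. Apply this to the points of $S$ nearest to the $v_i$. ∎

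It is convenient to express (6) through a modulus. For $0<s\le1$, let $G_r(s)=s^{\gamma_r}$, divided by $\log(e/s)$ if $r$ is marginal. For $0<\epsilon\le1$, define

$$W_r(s)=\begin{cases}1,&\gamma_r>2r,\\ \log(e/s),&\gamma_r=2r,\\ s^{-2r}G_r(s),&\gamma_r<2r,\end{cases}\qquad \omega_r(\epsilon)=\epsilon^{2r}W_r(\epsilon\vee\sigma),\qquad \omega=\min_{r\le q}\omega_r.$$

Then $\omega_r(1)=1$ and $\omega_r(\epsilon)\gtrsim\epsilon^{2r}$. For $r<K$, inspecting the three cases gives $\omega_r(t\epsilon)\ge t^\kappa\omega_r(\epsilon)$ when $1\le t\le1/\epsilon$. Also $\omega_K=\min\{1,(\epsilon/\sigma)^{2K}\}$, and replacing it by $(\epsilon/\sigma)^{2K}$ does not change $\omega$. Therefore

$$\omega(t\epsilon)\ge t^\kappa\omega(\epsilon),\qquad 1\le t\le1/\epsilon.\tag{9}$$

Let $\rho$ solve $n\omega(\rho)=1$. For $r<K$, the solution of $n\omega_r(\epsilon)=1$ lies between $n^{-1/\kappa}$ and $Cn^{-1/(2r)}$. At that solution $\log(e/(\epsilon\vee\sigma))\asymp\log(e(n\wedge m))$, and substituting this shows that the solution has order $\rho_r$. Hence

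$$\rho\asymp\max_{r\le q}\rho_r,\qquad n^{-1/\kappa}\le\rho\le1.\tag{10}$$

### 3.1 Proof of Theorem 1

Let $m\ge K$. We use three lemmas, proved in Sections 3.2–3.4.

**Lemma 4.** *Let $b\in[-1,1]^K$ be $(q,\delta)$-spread and $0<\epsilon\le1$. There is a statistic $T\in\mathbb R^{2K}$ of one scalar document such that, for all $a,a'\in[-1,1]^K$ within $d_\infty$-distance $2\epsilon$ of $b$,*

$$\mathbb E_a\|T\|_2^2\le C,\qquad d_\infty(a,a')\ge\epsilon\ \Longrightarrow\ \|\mathbb E_aT-\mathbb E_{a'}T\|_2\ge2c_1\sqrt{\omega(\epsilon)}.$$

**Lemma 5.** *There is a data-dependent subspace $\hat S\ne\{0\}$, of dimension bounded in terms of $K$, such that $\mathbb E\operatorname{dist}(\boldsymbol\theta,\hat S)\lesssim\eta_q+e^{-cn}$ for all $\boldsymbol\theta\in\Theta(q,\delta)$.*

**Lemma 6.** *For $r\le K$ and $0<\epsilon\le1/8$, there are $(r,1/(4K))$-spread $a,a'\in[-1,1]^K$ with $d_\infty(a,a')\gtrsim\epsilon$ and $d_{\mathsf H}^2(p_a,p_{a'})\lesssim\omega_r(\epsilon)$.*

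*Proof of upper bound.* We first estimate a spread parameter $a$ of the scalar model with risk $O(\rho)$. Put $\epsilon_j=2^{-j}$. Let $J$ be the largest index with $\epsilon_J\ge C_0\rho$, for a large constant $C_0$. If $C_0\rho>1$ there is nothing to prove.

Split the sample into batches of sizes $n_j=\lfloor cn2^{-\kappa(J-j)/2}\rfloor$, $0\le j\le J$. By (9),

$$n\ge n\omega(\epsilon_j)\ge(C_02^{J-j})^\kappa.$$

So the rounding is harmless, and $n_j\omega(\epsilon_j)\gtrsim2^{\kappa(J-j)/2}$.

Start from any spread $b$. At stage $j$, take $T$ from Lemma 4 for $(b,\epsilon_j)$. Estimate its mean from batch $j$ by the coordinatewise median $\hat T$ of means of blocks of size $\lceil C/\omega(\epsilon_j)\rceil$. Replace $b$ by any spread $b'$ satisfying

$$d_\infty(b,b')\le2\epsilon_j,\qquad \|\hat T-\mathbb E_{b'}T\|_2<c_1\sqrt{\omega(\epsilon_j)},$$

and keep $b$ if there is none.

Suppose $d_\infty(a,b)\le2\epsilon_j$ before stage $j$, as is true for $j=0$. By the Chebyshev and Hoeffding inequalities, $a$ itself is admissible except with probability $C\exp(-cn_j\omega(\epsilon_j))$. When it is, Lemma 4 gives $d_\infty(a,b')<\epsilon_j=2\epsilon_{j+1}$. If the first failure is at stage $j$, the final error is at most $2\epsilon_j+\sum_{i\ge j}2\epsilon_i\le6\epsilon_j$. The risk is therefore at most

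$$\epsilon_J+C\sum_{j\le J}\epsilon_j\exp\big(-c2^{\kappa(J-j)/2}\big)\lesssim\rho.$$

Now let $V$ be arbitrary. By (10) we may assume that $n$ is large, and by (9) halving $n$ changes $\rho$ by a bounded factor. Compute $\hat S$ from half of the documents. Call $f\in\mathcal F(\hat S)$ *good for $\boldsymbol\theta'$* if $f\boldsymbol\theta'$ is $(q,c_0\delta/2)$-spread. For each $f$, compute from the other half the scalar estimator $\hat a_f$ for that class. Put

$$\Phi(\boldsymbol\theta')=\operatorname{dist}(\boldsymbol\theta',\hat S)+\sum_{f\text{ good for }\boldsymbol\theta'}d_\infty(\hat a_f,f\boldsymbol\theta').$$

Since $e^{-cn}\lesssim\rho$, we have $\mathbb E\Phi(\boldsymbol\theta)\lesssim\eta_q+\rho$. Let $\hat{\boldsymbol\theta}$ minimize $\Phi$ over $\Theta(q,\delta)$ to within $\rho$, and set

$$\Delta=\Phi(\boldsymbol\theta)+\Phi(\hat{\boldsymbol\theta})\le2\Phi(\boldsymbol\theta)+\rho.$$

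Lemma 3 gives one $f$ with $|\langle f,v\rangle|\ge c_0\|v\|_1-4\Delta$ for all differences $v$ among the $2K$ points $\theta_k,\hat\theta_k$. If $\Delta\le c_0\delta/8$, this $f$ is good for both parameters. Then $d_\infty(f\boldsymbol\theta,f\hat{\boldsymbol\theta})\le\Delta$, so $d_{\mathsf W}(\boldsymbol\theta,\hat{\boldsymbol\theta})\le5K\Delta/c_0$. Otherwise $d_{\mathsf W}\le2K\lesssim\Delta$. Taking expectations proves the upper bound.

*Proof of lower bound.* We use the Le Cam and Fano methods (Tsybakov, 2009, Chapter 2). Take $\epsilon=c\rho$ and $r\le q$ with $\omega_r(\epsilon)=\omega(\epsilon)$. By (9), the pair in Lemma 6, placed on two words, satisfies $nd_{\mathsf H}^2\lesssim c^\kappa$. For small $c$, Le Cam's method gives risk $\gtrsim\rho$.

Since $\rho_r\gtrsim m^{-1/2}n^{-1/(2r)}$, this also accounts for $\eta_q$ when $V$ is bounded. So let $V$ be large and put $N=\lfloor V/2\rfloor-1$. In a base parameter, topic $k$ gives masses $k/(4K)$ and $1/2-k/(4K)$ to two special words. It gives mass $1/(4N)$ to each word in $N$ further pairs. For $w\in\{\pm1\}^N$, let $v_w$ equal $(w_j,-w_j)/(4N)$ on pair $j$ and vanish elsewhere. A random choice yields $e^{cV}$ sign vectors with $\|v_w\pm v_{w'}\|_1\ge1/8$ for all $w\ne w'$.

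First, add $\epsilon v_w$ to $\theta_1$. These parameters lie in $\Theta(1,\delta)$ and are $c\epsilon$-separated. Conditioning on the $h$'s bounds the Kullback–Leibler divergence of the corpus from the base by $nm\epsilon^2$. Fano's inequality gives risk $\gtrsim\min\{1,\sqrt{V/(nm)}\}$.

This suffices unless $q\ge2$ and $V\le n$. In that case set $\theta_2=\theta_1$ in the base, add $\epsilon v_w$ to $\theta_1$, and subtract it from $\theta_2$. These parameters lie in $\Theta(2,\delta)$ and are $c\epsilon$-separated. Condition on $h$ up to the exchange of $h_1$ and $h_2$, and put $\xi=|h_1-h_2|$. The document law is then

$$\tfrac12(\mu+\epsilon\xi v_w)^{\otimes m}+\tfrac12(\mu-\epsilon\xi v_w)^{\otimes m},$$

where $\mu^{\otimes m}$ is its law under the base. If $m\epsilon^2\le1$, the $\chi^2$-divergence from the base is

$$\tfrac12(1+\epsilon^2\xi^2/2)^m+\tfrac12(1-\epsilon^2\xi^2/2)^m-1\lesssim m^2\epsilon^4.$$

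Fano's inequality with $\epsilon=c(V/(nm^2))^{1/4}$ completes the proof of (7).

Finally, let $m<K$. Each probability under $p_a$ is a symmetric polynomial of degree less than $K$ in $a$. The two members of the matched pair of order $K$ therefore have the same law. Both are $(1,1/(4K))$-spread if the perturbation defining them is small. ∎

### 3.2 Proof of Lemma 4

Relabel so that $|a_l-b_l|\le2\epsilon$ and $|a_l'-b_l|\le2\epsilon$. Put $D=Q_a-Q_{a'}$, which has degree less than $K$. If $d_\infty(a,a')\ge\epsilon$, Lemma 2 gives an index $k$ with

$$\max_{|z-b_k|\le3\epsilon}|D(z)|\gtrsim\prod_l\max(\epsilon,|b_l-b_k|)\gtrsim\epsilon^q.\tag{11}$$

We will fix a large constant $M$ and then a small constant $c_2$. If $\epsilon\vee\sigma\ge c_2$, then $\omega(\epsilon)\lesssim\epsilon^{2q}$, and $T=(B_1\cdots B_j)_{j\le K}$ works by (8) and (11). From now on $\epsilon\vee\sigma<c_2$, so that $s_0:=M(\epsilon\vee\sigma)<\delta/2$.

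**Scales.** Fix $k$ and put $x=b_k$. The following objects depend on $k$. Let $0=t_1\le\dots\le t_K\le1$ be the numbers $|b_l-x|/2$ in increasing order, and define

$$r(s)=\#\{l:t_l\le s\},\qquad L(s)=\prod_l\max(s,t_l),\qquad \ell(s)=1+\int_s^\infty\mathbf 1\{r(t)\text{ marginal}\}\frac{dt}t,$$

$$\phi(s)=\Big(\frac{s^K}{L(s)}\Big)^{\alpha}=\exp\Big(-\int_s^\infty\beta_{r(t)}\frac{dt}t\Big),\qquad G(s)=\frac1{\ell(s)}\exp\Big(-\int_s^\infty\gamma_{r(t)}\frac{dt}t\Big).$$

Put $P=\phi^2/G$. The exponent $2\beta_r-\gamma_r$ lies in $[\kappa,A-\alpha]$ for $r<K$ and vanishes for $r=K$. Also $\ell(t)\le\ell(s)\le\ell(t)(1+\log(t/s))$ for $s\le t$. Hence

$$P(t)\le(t/s)^{A-\alpha}P(s)\quad(s\le t),\qquad P(s)\lesssim(s/t)^{\kappa/2}P(t)\quad(s\le t\le t_K).\tag{12}$$

Let $\mathcal S$ consist of the scales $s_0,2s_0,4s_0,\dots$ that do not exceed $\max(s_0,t_K)$. The next three propositions are proved in the appendix.

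**Proposition 1.** *For all $s>0$, $\ \Pr(|\langle h,b\rangle-x|\le s)\lesssim P(s)$.*

**Proposition 2.** *Let $\psi:\mathbb R\to\mathbb C$ be measurable with $|\psi|\le1$, and let $g(y)=\mathbb E\psi(y+10\sigma Z)$ with $Z$ standard normal. There is a statistic $T_\psi$ of one scalar document such that*

$$|T_\psi|\lesssim\big(\mathbb E_Z|\psi(\bar B+10\sigma Z)|^2\big)^{1/2}+2^{-m},\qquad \big|(\mathbb E_a-\mathbb E_{a'})[T_\psi-g(Y)]\big|\lesssim2^{-m}\|D\|.$$

**Proposition 3.** *With a constant that may depend on $M$, $\ \sum_{s\in\mathcal S}G(s)L(\epsilon)^2/L(s)^2\gtrsim\omega(\epsilon)$.*

For each $k\le K$, $s\in\mathcal S$ and $1\le j\le K$, put

$$z=x+js+\mathrm is,\qquad \psi(y)=s^A(z-y)^{-A},\qquad \mathbf T_{k,s,j}=T_\psi/\sqrt{P(s)}.$$

Let $\mathbf T$ be the complex vector of all these statistics.

**Second moments.** Let $w_s(y)=(1+|y-x|/s)^{-A}$. Then $|\psi|\lesssim w_s\le1$ and $w_s(y+u)\le w_s(y)(1+|u|/s)^A$. Since $w_s(\bar B)\ge(1+2\sqrt m)^{-A}\gtrsim2^{-m}$, Proposition 2 gives $|T_\psi|\lesssim w_s(\bar B)$.

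Given $h$, Hoeffding's inequality bounds the $A$-th absolute moment of $(\bar B-\langle h,b\rangle)/s$ by a constant. By Proposition 1 and (12),

$$\mathbb E_aw_s(\bar B)\lesssim\mathbb Ew_s(\langle h,b\rangle)\lesssim\sum_{i\ge0}2^{-iA}P(2^is)\lesssim P(s).$$

So for $s\le t$ in $\mathcal S$,

$$\mathbb E_a|\mathbf T_{k,s,j}\mathbf T_{k,t,j'}|\lesssim\sqrt{P(s)/P(t)}\lesssim(s/t)^{\kappa/4}.$$

These bounds are summable over dyadic scales, and $k,j$ take boundedly many values. Therefore

$$\mathbb E_a|\langle v,\mathbf T\rangle|^2\lesssim1\quad\text{for every unit vector }v.\tag{13}$$

**Means.** In this step the constants do not depend on $M$. Put

$$\|D\|_s=\sum_i|D^{(i)}(x)|s^i/i!,\qquad H=F_b/Q_b.$$

Let $\zeta=z-u$ with $u$ real. The ratios $(\zeta-a_l)/(\zeta-b_l)$ and $(\zeta-a'_l)/(\zeta-b_l)$ are $1+O(1/M)$. Thus $F_a=F_b(Q_a/Q_b)^{-\alpha}$ at $\zeta$, and likewise for $a'$. It follows that

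$$F_a(\zeta)-F_{a'}(\zeta)=-\alpha H(\zeta)D(\zeta)\,(1+O(1/M)).$$

On this horizontal line we have

$$\Big|\frac{H(\zeta)}{H(z)}\Big|\le(1+|u|/s)^{A+K},\qquad \Big|\frac{H'(\zeta)}{H(\zeta)}\Big|\lesssim\frac1s,\qquad |D(\zeta)|+s|D'(\zeta)|\lesssim(1+|u|/s)^K\|D\|_s.$$

Hence $|H(\zeta)D(\zeta)-H(z)D(z)|\lesssim(|u|/s)(1+|u|/s)^{A+2K}|H(z)|\,\|D\|_s$.

By (4), $\mathbb E_ag(Y)=s^A\,\mathbb EF_a(z-10\sigma Z)$. Since $\sigma/s\le1/M$, we obtain

$$(\mathbb E_a-\mathbb E_{a'})g(Y)=-\alpha s^AH(z)\big[D(z)+O(\|D\|_s/M)\big].\tag{14}$$

Here $|s^AH(z)|\asymp\phi(s)/L(s)\ge\sigma^A$ and $\|D\|_s\gtrsim\sigma^K\|D\|$. As $m>c_2^{-2}$, the error $2^{-m}\|D\|$ in Proposition 2 fits into the error term of (14) once $c_2$ is small. So (14) holds with $T_\psi$ in place of $g(Y)$.

Define a linear map on polynomials of degree less than $K$ by

$$(\Lambda D)_{k,s,j}=-\alpha s^AH(z)D(z)/\sqrt{P(s)}.$$

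It does not depend on $a$ or $a'$. Interpolation at the $K$ nodes $z$ gives $\sum_j|D(z)|^2\asymp\|D\|_s^2$. Thus

$$\|\Lambda D\|_2^2\asymp\sum_k\sum_{s\in\mathcal S}\frac{G(s)\|D\|_s^2}{L(s)^2},\qquad \|(\mathbb E_a-\mathbb E_{a'})\mathbf T-\Lambda D\|_2\le\frac CM\|\Lambda D\|_2.$$

Fix $M\ge2C$.

**Projection.** Let $T$ be the orthogonal projection of $\mathbf T$ onto the range of $\Lambda$, which has complex dimension at most $K$. Then $\mathbb E_a\|T\|_2^2\lesssim1$ by (13), and

$$\|(\mathbb E_a-\mathbb E_{a'})T\|_2\ge\tfrac12\|\Lambda D\|_2.$$

For the index $k$ in (11), we have $\|D\|_s\ge\|D\|_\epsilon\gtrsim L(\epsilon)$ for all $s\in\mathcal S$. Proposition 3 now gives $\|\Lambda D\|_2^2\gtrsim\omega(\epsilon)$. ∎

### 3.3 Proof of Lemma 5

View $\boldsymbol\theta$ as a $V\times K$ matrix, and let $h_i$ be the mixing vector of document $i$. Let $x_i=\boldsymbol\theta h_i+\xi_i$ and $y_i=\boldsymbol\theta h_i+\zeta_i$ be its word frequencies in two disjoint blocks of $\lfloor m/2\rfloor$ words. Put

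$$\hat\Sigma=\frac1n\sum_ix_iy_i^\top,\quad H=\frac1n\sum_ih_ih_i^\top,\quad N=\frac1{2n}\sum_i(\xi_i+\zeta_i)h_i^\top,\quad R=\frac1n\sum_i\xi_i\zeta_i^\top.$$

Let $\mathcal E=\max_f\|N^\top f\|_2^2+\max_{f,g}|f^\top Rg|$, where $f,g$ range over $[-1,1]^V$. The maxima are attained at sign vectors. Given the $h_i$, the variables $\langle f,\xi_i\rangle$ and $\langle g,\zeta_i\rangle$ are independent, centered and sub-Gaussian with variance proxy $C/m$. The Hoeffding and Bernstein inequalities, with a union bound over sign vectors, give

$$\mathbb E\mathcal E\lesssim\frac V{nm}+\frac1m\sqrt{\frac Vn}\asymp\eta_2^2.$$

Since $\mathbb EH$ is positive definite, $H\succeq cI$ except with probability $Ce^{-cn}$. On that event, uniformly over $f\in[-1,1]^V$,

$$f^\top\hat\Sigma f=\big\|H^{1/2}(\boldsymbol\theta+NH^{-1})^\top f\big\|_2^2+O(\mathcal E).$$

Among subspaces $S$ of dimension $K\wedge V$, let $\hat S$ minimize

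$$\sup\{|f^\top\hat\Sigma f|:f\in[-1,1]^V,\ f\perp S\}$$

to within $\eta_2^2$. A subspace containing the columns of $\boldsymbol\theta+NH^{-1}$ has value $O(\mathcal E)$. So every $f\in[-1,1]^V$ orthogonal to $\hat S$ satisfies $\|f\boldsymbol\theta\|_2^2\lesssim\mathcal E+\eta_2^2$. By duality, $\operatorname{dist}(\theta_k,\hat S)$ is the supremum of $\langle f,\theta_k\rangle$ over these $f$. Hence

$$\mathbb E\operatorname{dist}(\boldsymbol\theta,\hat S)^2\lesssim\eta_2^2+e^{-cn},$$

which proves the lemma for $q\ge2$.

Let $q=1$. We may assume that $n$ is large and $\eta_1\le1$, so that $\eta_2^2\lesssim\eta_1$. Compute the above subspace, now called $S_0$, from half of the sample. By Markov's inequality and Lemma 3, except with probability $C(\eta_1+e^{-cn})$, some $f\in\mathcal F(S_0)$ makes $a=f\boldsymbol\theta$ a $(1,c\delta)$-spread tuple.

For every $f\in\mathcal F(S_0)$, convert the first $K-1$ words of each remaining document $i$ into signs $B_{i1},\dots,B_{i,K-1}$. Let $x_i$ now be the frequency vector of its other $m-K+1\ge m/K$ words. For $0\le j<K$, let $v_{f,j}$ be the average of $B_{i1}\cdots B_{ij}\,x_i$. Take $\hat S$ to be the span of all the $v_{f,j}$.

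For the particular $f$ found above,

$$v_{f,j}=\sum_k\hat\Gamma_{jk}\theta_k+\varepsilon_j,$$

where $\hat\Gamma_{jk}$ is the average of $B_{i1}\cdots B_{ij}h_{ik}$. The coordinates of $\varepsilon_j$ are centered, and their variances sum to $O(1/(nm))$. So $\mathbb E\|\varepsilon_j\|_1\lesssim\eta_1$.

The mean of $\hat\Gamma_{jk}$ is $\Gamma_{jk}=\mathbb E[h_kY^j]$. Differentiating (4) in $a_k$ gives

$$\mathbb E\big[h_k(1-wY)^{-A-1}\big]=\frac1{K(1-wa_k)}\prod_l(1-wa_l)^{-\alpha}.$$

Comparing coefficients, $\Gamma$ is a triangular matrix with a fixed nonzero diagonal times the Vandermonde matrix $(a_k^j)$. Thus $|\det\Gamma|\gtrsim1$, and $\hat\Gamma^{-1}$ is bounded except with probability $Ce^{-cn}$. When it is bounded, $\operatorname{dist}(\boldsymbol\theta,\hat S)\lesssim\sum_j\|\varepsilon_j\|_1$. On the exceptional events the distance is at most $1$. ∎

### 3.4 Proof of Lemma 6

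Take the matched pair $\mathbf u,\mathbf u'$ of order $r$, and put $z_l=(-1)^{K-l}(K+l)/(4K)$. Let

$$a=(\epsilon\mathbf u,z_{r+1},\dots,z_K),\qquad a'=(\epsilon\mathbf u',z_{r+1},\dots,z_K).$$

Both are $(r,1/(4K))$-spread, and $d_\infty(a,a')\gtrsim\epsilon$. Let $U=\langle h',\mathbf u\rangle$ and $U'=\langle h',\mathbf u'\rangle$, where $h'$ is symmetric Dirichlet$(\alpha)$ on $r$ coordinates. These variables have equal moments of all orders below $r$.

Put $s=4(\epsilon\vee\sigma)$, and first suppose $s>1/100$. Either $\epsilon\gtrsim1$ and the claim is trivial, or $m$ is bounded. In the second case the document probabilities are bounded below and are symmetric polynomials in the first $r$ coordinates. So $d_{\mathsf H}^2\lesssim\epsilon^{2r}\lesssim\omega_r(\epsilon)$. Assume from now on that $s\le1/100$.

For a complex measure $\mu$ and a positive measure $\nu$, write $\|\mu\|_\nu^2=\int|d\mu/d\nu|^2d\nu$. This is convex and decreasing in $\nu$. It does not increase when a Markov kernel is applied to both measures. Also $d_{\mathsf H}^2(p,p')\le\|p-p'\|_{p+p'}^2$.

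Let $\mathsf K_y$ be the law of $m$ independent signs with mean $y$. It is polynomial in $y$, so it extends to complex arguments. If $\epsilon<\sigma$, $|\zeta|\le3s$ and $y\in[-2s,2s]$, then

$$\|\mathsf K_\zeta\|_{\mathsf K_y}^2=\Big(1+\frac{|\zeta-y|^2}{1-y^2}\Big)^m\le C.\tag{15}$$

If $u\mapsto\mu_u$ is holomorphic on $|u|\le s$, Cauchy's estimates and the matched moments give

$$\|\mathbb E\mu_{\epsilon U}-\mathbb E\mu_{\epsilon U'}\|_\nu\lesssim(\epsilon/s)^r\sup_{|u|\le s}\|\mu_u\|_\nu.\tag{16}$$

This settles $r=K$. Indeed $\omega_K(\epsilon)=1$ for $\epsilon\ge\sigma$, and for $\epsilon<\sigma$ we apply (15) and (16) with $\mu_u=\mathsf K_u$ and $\nu=p_a$. Now let $r<K$ and $\beta=\beta_r$.

**The density of $Y$.** Group the topics into the cluster, the positive $z_l$ and the negative $z_l$. The group weights $(h_0,h_+,h_-)$ are $\mathrm{Dir}(r\alpha,\beta_+,\beta_-)$, where $\beta_++\beta_-=\beta$. They and the three vectors of within-group proportions are mutually independent. Note that $\beta_-=0$ exactly when $r=K-1$.

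By convexity of $d_{\mathsf H}^2$, we may condition on the proportions within the far groups. These groups then act as single topics at $z_+$ and $-z_-$, with $z_\pm\in[1/4,1/2]$. Given that the cluster acts at $u$, where $|u|\le s/4$,

$$Y=u+y_+-y_-,\qquad y_\pm=(z_\pm\mp u)h_\pm.$$

The density of $(y_+,y_-)$ is a constant multiple of

$$\frac{y_+^{\beta_+-1}y_-^{\beta_--1}}{(z_+-u)^{\beta_+}(z_-+u)^{\beta_-}}\Big(1-\frac{y_+}{z_+-u}-\frac{y_-}{z_-+u}\Big)^{r\alpha-1}\tag{17}$$

on the triangle where $y_+$, $y_-$ and the bracket are positive. For $0\le y<z_+$, substitute

$$y_-=v\,\frac{(z_+-y)(z_-+u)}{z_++z_-},\qquad y_+=y-u+y_-.$$

The density of $Y$ becomes

$$g_u(y)=C_z(z_+-u)^{1-\beta_+-r\alpha}\,w(y)\;\mathbb E_v\big[y_+^{\beta_+-1}\mathbf 1\{y_+>0\}\big].\tag{18}$$

Here $C_z\asymp1$ does not depend on $u$ or $y$, the weight $w(y)=(z_+-y)^{\beta_-+r\alpha-1}$ is integrable, and $v\sim\mathrm{Beta}(\beta_-,r\alpha)$. If $\beta_-=0$, delete $y_-$ from (17); then (18) holds with $v=0$. If $\beta_->0$, the range $y<0$ is handled by exchanging the two signs.

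Let $J_j(t)=\mathbb E(t+v)^{\beta_+-1-j}$. Splitting the expectation at $v=t$ gives, for $0<t\le2$,

$$J_j(t)\asymp\int_t^3x^{\beta-2-j}dx\quad(\beta_->0),\qquad J_j(t)=t^{\beta-1-j}\quad(\beta_-=0).$$

In all cases,

$$t^{2\beta-1}/J_0(t)\asymp G_r(t),\qquad 0<t\le1.\tag{19}$$

We have $y+y_-\asymp y+v$. For $y\ge s/2$ this gives $y_+\asymp y+s+v$, and hence

$$g_u(y)\gtrsim w(y)J_0(y+s).\tag{20}$$

If $\beta_->0$, restricting the expectation to $v\ge10s$ proves (20) for $0\le y<s/2$ as well.

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Write $g_u=g_u^0+g_u^1$, where the inner part $g_u^0$ is obtained by multiplying (17) by $\chi((y_++y_-)/s)$. Put

$$\Delta^i=\mathbb Eg^i_{\epsilon U}-\mathbb Eg^i_{\epsilon U'},\qquad \bar g=\mathbb Eg_{\epsilon U}+\mathbb Eg_{\epsilon U'}.$$

The squared Hellinger distance is then at most $2\|\Delta^1\|_{\bar g}^2+2\|\mathsf K\Delta^0\|_{\mathsf K\bar g}^2$.

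**The outer part.** Let $y\ge0$. Where $1-\chi\ne0$, we have $y_++y_-\ge s$ and $y_+-y_-\ge-s/4$. So $y_+\ge3s/8$, and $y_+\asymp y+s+v$.

For fixed $y$ and $v$, both $y_\pm$ are affine in $u$ with bounded slope. For $j\ge1$, the $j$-th derivative of the cutoff in $u$ is $O(s^{-j})$ and vanishes unless $y_+\le2s$. Differentiating (18) with the cutoff inserted therefore gives $|\partial_u^rg_u^1(y)|\lesssim w(y)J_r(y+s)$. By Taylor's formula and the matched moments,

$$|\Delta^1(y)|\lesssim\epsilon^rw(y)J_r(y+s).$$

If $\beta_-=0$, then $\Delta^1$ vanishes for $y<s/2$. So (20) applies wherever it is needed, and

$$\|\Delta^1\|_{\bar g}^2\lesssim\epsilon^{2r}\Big(1+\int_s^1\frac{J_r(t)^2}{J_0(t)}\,dt\Big).$$

If $\beta_-=0$ or $\beta<r+1$, the integrand has order $t^{-2r-1}G_r(t)$ by (19), and the integral is $O(W_r(s))$. Otherwise the integrand is $O(\log^2(e/t))$ and the integral is bounded. In both cases $\|\Delta^1\|_{\bar g}^2\lesssim\omega_r(\epsilon)$.

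**The inner part.** It suffices to prove $\|\mathsf K\Delta^0\|^2_{\mathsf K\bar g}\lesssim(\epsilon/s)^{2r}G_r(s)$, since the right side is $O(\omega_r(\epsilon))$.

Suppose $\epsilon\ge\sigma$, so that $s=4\epsilon$. We may drop the kernel. Since $|\Delta^0|\le\bar g$, we have $\|\Delta^0\|_{\bar g}^2\le\int|\Delta^0|\lesssim s^\beta$. This suffices if $\beta<1$ or $\beta_-=0$.

If instead $\beta\ge1$ and $\beta_->0$, then (17) shows that $g_u^0$ is supported on $|y-u|\le2s$ and satisfies

$$g_u^0(y)\lesssim\int_{|y-u|}^{4s}x^{\beta-2}dx.$$

Thus $\int(\Delta^0)^2\lesssim s^{2\beta-1}$. By (20) and (19), $\|\Delta^0\|_{\bar g}^2\lesssim s^{2\beta-1}/J_0(s)\asymp G_r(s)$.

Suppose finally that $\epsilon<\sigma$. By (20), $\bar g$ gives mass $\gtrsim sJ_0(s)$ to $[s,2s]$. So (15) and convexity give

$$\|\mathsf K_\zeta\|_{\mathsf K\bar g}^2\lesssim1/(sJ_0(s)),\qquad|\zeta|\le3s.$$

The measure $\mu_u=\mathsf Kg_u^0$ is the integral of $\mathsf K_{u+y_+-y_-}$ against $\chi$ times (17). On the region $y_++y_-\le2s$, expression (17) is holomorphic in $|u|\le s$, and its absolute value has integral $O(s^\beta)$. Hence $\|\mu_u\|_{\mathsf K\bar g}^2\lesssim s^{2\beta-1}/J_0(s)\asymp G_r(s)$, and (16) finishes the proof. ∎

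### 3.5 Proofs of Lemma 1 and Theorem 2

In this section constants may also depend on $\nu_0$, $m$, $V$ and $\boldsymbol\theta$.

*Proof of Lemma 1.* For (a), write $\theta_k=\theta_1+a_kv$ with distinct $a_k$. Each document probability is a symmetric polynomial in $a$ of degree less than $K$. Adding any sufficiently small constant to $Q_a$ gives new real roots and leaves these probabilities unchanged.

For (b), let $\boldsymbol\theta'\in\Theta(q,\delta)$ and let $\boldsymbol\theta''$ be arbitrary. Lemma 3 with $S=\mathbb R^V$ gives an $f$ that preserves, up to a constant factor, all distances among their $2K$ topics. Put $a=f\boldsymbol\theta'$ and $b=f\boldsymbol\theta''$. Then $a$ is $(q,c\delta)$-spread, and Lemma 2 and (8) give

$$d_{\mathsf W}(\boldsymbol\theta',\boldsymbol\theta'')^q\lesssim d_\infty(a,b)^q\lesssim\|Q_a-Q_b\|\lesssim d_{\mathsf{TV}}(p_{\boldsymbol\theta'},p_{\boldsymbol\theta''}).\tag{21}$$

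Taking $q=K$ proves (b). ∎

*Proof of Theorem 2.* Let $\hat p$ be the empirical law of the documents, and let $\boldsymbol\theta'$ be the true parameter. By definition of the estimator,

$$\mathrm{KL}(\hat p\,\|\,p_{\hat{\boldsymbol\theta}^{\mathsf{ML}}})\le\mathrm{KL}(\hat p\,\|\,p_{\boldsymbol\theta'})\le\chi^2(\hat p\,\|\,p_{\boldsymbol\theta'}).$$

The last term has mean at most $V^m/n$. Pinsker's inequality gives $\mathbb E\,d_{\mathsf{TV}}(p_{\hat{\boldsymbol\theta}^{\mathsf{ML}}},p_{\boldsymbol\theta'})\lesssim n^{-1/2}$, uniformly in $\boldsymbol\theta'$. For small $\delta$, the class $\Theta(q,\delta)$ contains a neighborhood of $\boldsymbol\theta$. So (21) proves part 2, and part 1 when $q=1$.

For the rest of part 1, take $\boldsymbol\theta'=\boldsymbol\theta$ in (21). The distinct values among the $a_k$ are at least some $c>0$ apart. If the total variation is small, every $b_l$ is within $c/4$ of one of these values. For each such value $x$,

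$$\sum_{l:\,|b_l-x|<c/2}(b_l-x)^2=\frac1{2\pi\mathrm i}\oint_{|z-x|=c/2}(z-x)^2\Big(\frac{Q_b'}{Q_b}-\frac{Q_a'}{Q_a}\Big)dz\lesssim\|Q_a-Q_b\|.$$

Hence $d_{\mathsf W}^2\lesssim d_{\mathsf{TV}}$. This inequality is trivial when the total variation is not small, so part 1 follows.

For part 3, fix $v\ne0$ with coordinates summing to zero, and take the matched pair of order $q$. Move the $q$ equal topics by $\epsilon\mathbf u_kv$ in one parameter and by $\epsilon\mathbf u'_kv$ in another. The two parameters are at distance $\asymp\epsilon$. Their document probabilities are bounded below and differ by $O(\epsilon^q)$, so $d_{\mathsf H}^2\lesssim\epsilon^{2q}$. Apply Le Cam's method with $\epsilon=cn^{-1/(2q)}$. ∎

## Appendix A. Missing proofs

### A.1 Proof of Proposition 1

Write $h_l=\xi_l/\Sigma$, where the $\xi_l$ are independent Gamma$(\alpha)$ variables and their sum $\Sigma$ is independent of $h$. Put $X=\sum_l\xi_l(b_l-x)$. Then

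$$\Pr(|\langle h,b\rangle-x|\le s)\,\Pr(\Sigma\le1)\le\Pr(|X|\le s,\ \Sigma\le1).$$

Suppose $\alpha<1$. Esseen's (1966) inequality states that every real random variable satisfies

$$\Pr(|X|\le s)\le Cs\int_0^{1/s}|\mathbb Ee^{\mathrm iuX}|\,du.$$

Here $|\mathbb Ee^{\mathrm iuX}|=\prod_l(1+4u^2t_l^2)^{-\alpha/2}\le\phi(1/u)$. The probability is therefore at most $C\int_s^\infty(s/t)\phi(t)\,dt/t$.

As a function of $\log t$, the logarithm of $(s/t)\phi(t)$ has at most $K$ linear pieces, with slopes $\beta_{r(t)}-1$. The last slope is $-1$, and a slope vanishes only when $r(t)$ is marginal. So the integral is at most a constant times

$$\ell(s)\max_{t\ge s}\frac st\,\phi(t)=\ell(s)\exp\Big(-\int_s^\infty\min(\beta_{r(t)},1)\frac{dt}t\Big)=P(s).$$

The first equality holds because the slopes decrease. The second holds because $2\beta_r-\gamma_r=\min(\beta_r,1)$ for all $r$ when $\alpha<1$.

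Suppose $\alpha\ge1$. No index is marginal, and $P(s)=1$ for $s\ge t_K$. For $s<t_K$,

$$P(s)=\frac s{t_K}\Big(\frac{\max(s,t_{K-1})}{t_K}\Big)^{\alpha-1}.$$

On the event $\{|X|\le s,\ \Sigma\le1\}$, the Gamma variable of the point farthest from $x$ is at most $(s+2t_{K-1})/(2t_K)$. Given the other variables, it also lies in an interval of length $s/t_K$. Its density at $y$ is $O(y^{\alpha-1})$, which gives the bound. ∎

### A.2 Proof of Proposition 2

Put $w(y)=(\mathbb E|\psi(y+10\sigma Z)|^2)^{1/2}\le1$. The function $g$ is entire, and

$$g^{(j)}(y)=(10\sigma)^{-j}\,\mathbb E[\psi(y+10\sigma Z)\mathrm{He}_j(Z)],$$

where the Hermite polynomial satisfies $\mathbb E\,\mathrm{He}_j(Z)^2=j!$. By Cauchy–Schwarz and $j!\ge(j/e)^j$,

$$\frac{|g^{(j)}(y)|}{j!}\le w(y)\Big(\frac{em}{100j}\Big)^{j/2},\qquad y\in\mathbb R,\tag{22}$$

with the last factor read as $1$ for $j=0$.

Write $g=p+R$, where $p$ is the Taylor polynomial of degree $m$ at $0$. By (22), the $j$-th coefficient of $R$ is at most $6^{-j}$ in absolute value. So $|R|\le2^{-m}$ on the disc of radius $3$, and $|R^{(j)}(y)|/j!\le2^{-m-j}$ on $[-1,1]$.

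Let $e_j$ be the elementary symmetric polynomials, and define

$$T_\psi=\sum_{j=0}^m\frac{p^{(j)}(y)}{j!}\binom mj^{-1}e_j(B_1-y,\dots,B_m-y).$$

This is the unique symmetric multi-affine polynomial in $B$ whose diagonal is $p$. Thus it does not depend on $y$, and $\mathbb E[T_\psi\mid h]=p(Y)$.

Evaluate it with $y=\bar B$. The inequality $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$ gives

$$\Big|\prod_i\big(1+\zeta(B_i-\bar B)\big)\Big|\le e^{m|\zeta|^2/2}.$$

Cauchy's estimate on $|\zeta|^2=j/m$, together with $\binom mj\ge(m/j)^j$, yields $\binom mj^{-1}|e_j|\le(ej/m)^{j/2}$. Hence

$$|T_\psi|\le w(\bar B)\sum_j(e/10)^j+2^{-m}\sum_j(\sqrt e/2)^j,$$

which is the first claim.

For the second claim, the polynomials $\prod_k(1-\zeta a_k)$ and $\prod_k(1-\zeta a'_k)$ are bounded away from $0$ on $|\zeta|\le1/2$ and differ by $O(\|D\|)$. Their holomorphic $(-\alpha)$-th powers, normalized to equal $1$ at $0$, therefore also differ by $O(\|D\|)$. By (4) and Cauchy's estimate,

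$$|\mathbb E_aY^j-\mathbb E_{a'}Y^j|\lesssim\frac{2^jj!}{A(A+1)\cdots(A+j-1)}\|D\|\lesssim3^j\|D\|.$$

Thus $|(\mathbb E_a-\mathbb E_{a'})R(Y)|\lesssim\sum_{j>m}2^{-j}\|D\|=2^{-m}\|D\|$. ∎

### A.3 Proof of Proposition 3

Let $I(s)=G(s)L(\epsilon)^2/L(s)^2$ and $t_{K+1}=\infty$. Since $b$ is spread, $t_{q+1}\ge\delta/2>s_0$, so $r(s_0)\le q$. The function $I$ varies by a bounded factor on each interval $[s,2s]$. Hence, for $s_0\le u\le v\le\max(s_0,t_K)$,

$$\sum_{s\in\mathcal S}I(s)\gtrsim\big(1+\log(v/u)\big)\min_{[u,v]}I.\tag{23}$$

We use two bounds:

$$L(\epsilon)/L(s)\ge(\epsilon/s)^r\quad(\epsilon\le s\le t_{r+1}),\qquad G(s)\gtrsim G_r(s)\quad(t_r\le s\le1).\tag{24}$$

The first is immediate. For the second, write

$$G(s)=\frac{s^{\gamma_r}}{\ell(s)}\exp\Big(\int_s^1(\gamma_r-\gamma_{r(t)})\frac{dt}t\Big),$$

where the integrand is nonnegative. If $r$ is marginal, use $\ell(s)\le\log(e/s)$. If it is not, the integral is at least $\alpha(\ell(s)-1)$, so its exponential is $\gtrsim\ell(s)$.

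If $r=r(s_0)$ satisfies $\gamma_r<2r$, then (24) gives $I(s_0)\gtrsim\omega_r(\epsilon)$, and we are done. Otherwise let $r$ be the largest index not exceeding $q$ with $\gamma_r\ge2r$. Then $r(s_0)\le r<K$. Put $u=\max(s_0,t_r)$ and $v=t_{r+1}\ge u$.

*Case $\gamma_r>2r$.* By (24), $I(v)\gtrsim(\epsilon/v)^{2r}G_{r+1}(v)$. This is $\gtrsim\epsilon^{2r}=\omega_r(\epsilon)$ if $r=q$, because then $v\ge\delta/2$. The same holds if $\gamma_{r+1}\le2r$; a marginal index causes no loss here, since its exponent is $1<2r$.

In the remaining case $r<q$ and $2r<\gamma_{r+1}<2r+2$. Then

$$I(v)\gtrsim\epsilon^{2r}s_0^{\gamma_{r+1}-2r}\gtrsim\omega_{r+1}(\epsilon).$$

In each case, (23) applied to the single point $v$ proves the claim.

*Case $\gamma_r=2r$.* For $s\in[u,v]$, keeping the factor $\max(\epsilon,t_r)$ of $L(\epsilon)$ improves the first bound in (24) to

$$L(\epsilon)/L(s)\ge(\epsilon/s)^r\,u/s_0.$$

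Also $G(s)=(s/v)^{2r}G(v)\gtrsim s^{2r}v^{-\alpha/2}$, by (24) and $\gamma_{r+1}\le2r-\alpha$. So (23) gives

$$\sum_{s\in\mathcal S}I(s)\gtrsim\epsilon^{2r}(u/s_0)^2\,v^{-\alpha/2}\big(1+\log(v/u)\big).$$

Here $(u/s_0)^2\ge1+\log(u/s_0)$ and $v^{-\alpha/2}\gtrsim1+\log(1/v)$. The right side is therefore $\gtrsim\epsilon^{2r}\log(e/s_0)\asymp\omega_r(\epsilon)$. ∎
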